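# LOCAL LINEAR MODELS OF NON-SEPARABLE CONVEX FUNCTIONS CAN REQUIRE SIZE $(1/\varepsilon)^{\Omega(n)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chubanov's descent method replaces a separable convex function by a local model that is a linear program with $O(n)$ inequalities at every accuracy. He asked which non-separable functions admit models of polynomial size. We show that efficient evaluation is not a sufficient condition. For every large $n$ we construct a Lipschitz semialgebraic convex function of $n$ variables such that, for $\varepsilon\le 2^{-Cn}$, every model of accuracy $\varepsilon$ at the center of the box needs $(1/\varepsilon)^{cn}$ inequalities, however many auxiliary variables it uses. This is optimal up to the absolute constant $c$. For each fixed $n$, the function can be evaluated to any accuracy in polynomial time. For the largest eigenvalue of a suitable sparse matrix with $n$ variable entries, whose evaluation is polynomial also in $n$, we prove the bound $(1/\varepsilon)^{\Omega(n/\log n)}$ for all sufficiently small $\varepsilon$.

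**Key words.** Convex optimization, local model, extended formulation, nonnegative rank, lower bound

**AMS subject classifications.** 90C25, 90C05, 68Q17

## 1. Introduction.

In this paper, we determine how large the auxiliary linear programs of Chubanov's descent method [7] can become when the objective function is not separable.

The method minimizes a convex function $F$ under linear constraints. At the current point it builds a model $L$ whose epigraph is a cone. The model is nowhere much above $F$, but it rises noticeably above $F$ in every direction. Minimizing $L$ then either improves the point or certifies that it is $\varepsilon$-optimal. For separable $F$, two linear pieces per variable suffice. The concluding section of [7] asks for which other functions $L$ can be written as a linear program of polynomial size in a higher-dimensional space.

There are reasons for optimism. The model is only local, it is needed only at one accuracy, and auxiliary variables can save exponentially many inequalities. For instance, Ben-Tal and Nemirovski [3] approximate the Euclidean norm with $O(n\log(1/\varepsilon))$ inequalities.

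We prove that in the worst case these savings amount only to a constant factor in the exponent. Every 1-Lipschitz convex function on a cube has a model with $(O(1)/\varepsilon)^n$ inequalities, obtained from a grid as in the classical approach of Dantzig [9]. We give two examples, both concerning models at the center of the cube.

* An explicit semialgebraic function needs $(1/\varepsilon)^{\Omega(n)}$ inequalities for all large $n$ and all $\varepsilon\le 2^{-Cn}$ (Theorem 6). For fixed $n$ it has a polynomial-time approximation oracle. We do not claim that the running time of this oracle is polynomial in $n$.
* The largest eigenvalue of a symmetric matrix with an explicit pattern of $n$ variable entries, boundedly many per row, needs $(1/\varepsilon)^{\Omega(n/\log n)}$ inequalities (Theorem 8). This holds for infinitely many $n$, once $\varepsilon$ is below a threshold depending on $n$. Here the oracle is polynomial in all parameters.

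Both bounds survive small convex perturbations of the function, such as smoothing. They restrict the models only: the ellipsoid method still minimizes these functions in polynomially many oracle calls.

The earlier lower bounds known to us are of two kinds. Those of the first kind are explicit and grow with the dimension, but do not grow as $\varepsilon\to0$. Braun, Fiorini, Pokutta, and Steurer [5] and Fawzi [11] proved such bounds for spectrahedra. Göös, Jain, and Watson [13] proved $2^{\Omega(n/\log n)}$ for an explicit 0/1 polytope in $\mathbb R^n$; see [23] for more recent bounds of exponential type. Fawzi [10] also excluded exact second-order cone representations of the $3\times3$ semidefinite cone. Bounds of the second kind hold in fixed dimension, but for generic or random polytopes; see Fiorini, Rothvoß, and Tiwary [12] and Kwan, Sauermann, and Zhao [19]. They do not supply an efficiently computable function.

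Our examples are explicit, and their exponents of $1/\varepsilon$ are linear or nearly linear in the number of variables. Dense eigenvalue functions cannot achieve this. A net on the sphere approximates the largest eigenvalue of a $k\times k$ matrix with $(1/\varepsilon)^{O(k)}$ inequalities for small $\varepsilon$, and $k$ is only of order $\sqrt n$.

Our main tool is a lifting theorem (Theorem 5). It turns the fact that a polynomial is not a sum of nonnegative functions of few variables into a lower bound on nonnegative rank. This strategy is due to Chan, Lee, Raghavendra, and Steurer [6], Göös, Lovett, Meka, Watson, and Zuckerman [14], and Kothari, Meka, and Raghavendra [18]. Their theorems use Boolean gadgets whose rank grows with their strength, and the dimension of the example grows with it. We use the inner product of two unit vectors in $\mathbb R^3$, restricted to nearly orthogonal pairs. This gadget has rank three and becomes stronger as $\varepsilon$ decreases.

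Related pseudorandom properties of low-dimensional inner products and of point-line incidences appear in [17] and [8]. Nearly orthogonal pairs do not form a product set, so we need a different decomposition from those of [14, 18]. It uses the hybrid conditioning familiar from information complexity [1]. Section 4 follows [13] in lifting a parity contradiction on an expander. Section 5 borrows multiplication of polynomially shared secrets [2] and its combination with the fast Fourier transform [15].

## 2. Local models.

Let $Q=[-1,1]^n$, let $F:\mathbb R^n\to\mathbb R$ be convex, and let $x^0$ be an interior point of $Q$. Let $\delta>0$ and $\kappa\ge1$. A *$(\delta,\kappa)$-model* of $F$ at $x^0$ is a function
$$L(x)=F(x^0)+h(x-x^0),$$
where $h:\mathbb R^n\to\mathbb R$ is convex and positively homogeneous, such that

(a) $L\le F+\kappa\delta$ on $Q$;

(b) every ray from $x^0$ contains a point $x\in Q$ with $L(x)\ge F(x)+\delta$.

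The *accuracy* of the model is $\varepsilon=\kappa\delta$. By (a), if $x^0$ minimizes $L$ over the feasible set, then $x^0$ is $\varepsilon$-optimal. By (b), a descent direction of $L$ yields an improvement of $F$ by $\delta$.

These are the requirements (3) and (4) of [7] for a box. There, the inequality in (b) is required on the whole boundary of a neighborhood of $x^0$, which implies (b).

The *size* of $L$ is the least number of inequalities in a linear system whose projection is the epigraph of $L$. Equations and auxiliary variables are free, and coefficients may be arbitrary reals. The separable models of [7] have $\kappa=2n$ and size at most $2n+1$. Our lower bounds will depend only on $\varepsilon$, so they cannot be avoided by increasing $\kappa$.

A *polynomial-time approximation oracle* returns $F(x)$ within a given error $\beta$, in time polynomial in the binary sizes of $x$ and $\beta$. Such oracles are admitted in Section 2 of [7].

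**LEMMA 1.** *If $F$ is 1-Lipschitz on $Q$ in the maximum norm and $\delta\le1$, then $F$ has a $(\delta,2)$-model of size at most $(4/\delta)^n+1$ at every interior point $x^0$.*

*Proof.* Take a product grid in $Q$ of spacing at most $\delta$ that contains the vertices of $Q$ and has at most $(4/\delta)^n$ points $z$. Define
$$h(y)=\min\Big\{\sum_z\theta_z\big(F(z)-F(x^0)+\delta\big)\ \Big|\ \sum_z\theta_z(z-x^0)=y,\ \theta\ge0\Big\}.$$
This program is feasible because $x^0$ is interior. Its objective is at least $g^Ty+\delta\sum_z\theta_z$, where $g$ is a subgradient at $x^0$, so the minimum is attained.

Writing $x\in Q$ as a convex combination of the corners of its grid cell gives $L(x)\le F(x)+2\delta$. For $y\ne0$, let $\theta$ be optimal and put $s=\sum_z\theta_z>0$. Then $x=x^0+y/s$ lies in $Q$, and Jensen's inequality gives $L(x)\ge F(x)+\delta$. ■

Let $\Omega$ be the unit sphere in $\mathbb R^3$. An *$N$-term factorization* of a function $M$ on $\Omega^m\times\Omega^m$ is an identity
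$$M(a,b)=\sum_{i=1}^N u_i(a)v_i(b)$$
with bounded nonnegative Borel functions $u_i,v_i$. The next lemma adapts the argument of Yannakakis [22].

**LEMMA 2.** *Let $F$ be convex and positively homogeneous. Let $\phi:\Omega^m\to\mathbb R^n$ and $y:\Omega^m\to Q$ be polynomial maps such that*
$$x^T\phi(a)\le F(x),\qquad F(y(b))\le0\qquad\text{for all }x,a,b.$$
*Let $\tilde F$ be convex with $|\tilde F-F|\le\delta/2$ on $Q$. If $\tilde F$ has a $(\delta,\kappa)$-model of size $N$ at $\mathbf 0$, then*
$$M(a,b)=2\varepsilon-y(b)^T\phi(a),\qquad \varepsilon=\kappa\delta,$$
*has a factorization with at most $N+1$ terms.*

*Proof.* Write the model as $\tilde F(\mathbf 0)+h$. By (b), every ray from the origin contains a point $x\ne\mathbf 0$ with
$$h(x)\ge\tilde F(x)-\tilde F(\mathbf 0)+\delta\ge F(x).$$
By homogeneity, $h\ge F$ everywhere. By (a), $h\le F+(\kappa+1)\delta\le F+2\varepsilon$ on $Q$.

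Consider a system with $N$ inequalities that projects onto the epigraph $\{(x,r)\mid r\ge h(x)\}$. The function $r-x^T\phi(a)$ is nonnegative on its solution set. By Farkas' lemma, on this set it equals a constant $u_0(a)\ge0$ plus a combination of the $N$ slacks with coefficients $u_i(a)\ge0$.

The point $(y(b),2\varepsilon)$ belongs to the epigraph. Let $v_i(b)$ be the slacks at a preimage of this point, and put $v_0=1$. Then $M=\sum_{i=0}^Nu_iv_i$.

The multipliers and preimages can be selected semialgebraically, so the factors are Borel. Discard the terms that vanish identically. The remaining factors are bounded because $u_i(a)v_i(b)\le\max M$ for all $a,b$. ■

Adding a linear function to both $F$ and $L$ changes neither (a), (b), nor the size. We may therefore arrange that the origin is optimal. A descent method started there stays there, and it must build a model at the origin to certify accuracy $\varepsilon$.

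## 3. Approximation by functions of few variables.

Equip $\Omega$ with the uniform probability measure. For $|t|<1$, let $m_t$ be the rotation-invariant distribution of pairs in $\Omega\times\Omega$ with inner product $t$. Both of its marginals are uniform. Let $A_t\psi(a)$ be the average of $\psi$ over the circle $\{b\mid a^Tb=t\}$. Then $A_t$ is self-adjoint on $L^2(\Omega)$, and
$$\int\psi(a)\psi'(b)\,dm_t=\langle\psi,A_t\psi'\rangle .$$

**LEMMA 3.** *If $|t|,|t'|\le1/2$, then $\|A_t-A_{t'}\|\le\sqrt{6|t-t'|}$.*

*Proof.* By the Funk–Hecke formula, $A_t$ multiplies spherical harmonics of degree $l$ by $P_l(t)$, where $P_l$ is the Legendre polynomial. We have $P_0=1$. For $l\ge1$, Bernstein's inequality [21, Theorem 7.3.3] states that
$$|P_l(t)|\le\sqrt{2/(\pi l)}\,(1-t^2)^{-1/4},$$
which is at most $l^{-1/2}$ for $|t|\le1/2$. The identity $(1-t^2)P_l'=l(P_{l-1}-tP_l)$ then gives $|P_l'|\le3\sqrt l$ on this interval. Hence $|P_l(t)-P_l(t')|$ is at most both $2/\sqrt l$ and $3\sqrt l\,|t-t'|$, and so at most their geometric mean. ■

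Fix a set $\Sigma\subset[-1,1]$ with $q$ elements and integers $1\le d\le m$. Let $\mathcal J_d$ be the cone of functions on $\Sigma^m$ that are sums of nonnegative functions of at most $d$ coordinates each. This cone is finitely generated and hence closed.

Fix $0<\tau<1/16$ and put
$$\lambda=4\sqrt\tau<1,\qquad \theta=(2^{14}q)^m\lambda^{d/(6m)}.\tag{1}$$
For $\sigma\in\Sigma^m$, let $\mu_\sigma$ be the distribution of $(a,b)\in\Omega^m\times\Omega^m$ in which the pairs $(a_j,b_j)$ are independent with distributions $m_{\tau\sigma_j}$. Thus $a_j^Tb_j=\tau\sigma_j$ on its support. Let $\nu$ be the average of the $q^m$ measures $\mu_\sigma$, so that $\mu_\sigma\le q^m\nu$.

Let $T^j_s$ be the operator $A_{\tau s}$ acting on the $j$-th argument of a function on $\Omega^m$. Let $T^j$ be its average over $s\in\Sigma$. By Lemma 3,
$$\|T^j_s-T^j_{s'}\|\le\lambda,\qquad 0\le T^j_s\psi\le qT^j\psi\quad\text{for }\psi\ge0.\tag{2}$$

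We pass from $b$ to $a$ through the hybrid points
$$c_j=(a_1,\dots,a_j,b_{j+1},\dots,b_m),\qquad c_0=b,\quad c_m=a.$$
Integrating out $b_1,\dots,b_m$ in this order gives, for nonnegative Borel functions $\psi_j$,
$$\int\prod_{j=0}^m\psi_j(c_j)\,d\mu_\sigma=\big\langle\psi_m,\ T^m_{\sigma_m}\psi_{m-1}\cdots T^2_{\sigma_2}\psi_1T^1_{\sigma_1}\psi_0\big\rangle.\tag{3}$$
Here each intermediate $\psi_j$ multiplies the function to its right. The same formula holds for $\nu$, with $T^j$ in place of $T^j_{\sigma_j}$.

The following lemma says that a product $u(a)v(b)$ whose average is not too small can depend on $\sigma$ only through small sets of coordinates.

**LEMMA 4.** *Let $u,v$ be bounded nonnegative Borel functions with $u(a)v(b)\le1$ $\nu$-almost everywhere. Put*
$$g(\sigma)=\int uv\,d\mu_\sigma,\qquad Z=\int uv\,d\nu .$$
*If $Z\ge\lambda^{d/2}$, then there is $J\in\mathcal J_d$ with $\|g-J\|_\infty\le\theta Z$.*

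*Proof.* We attach a positive number $\rho_j$ to each hybrid point and split $g$ according to the orders of magnitude of these numbers. Each part will be nearly independent of $\sigma_j$ unless $\rho_j/\rho_{j-1}$ is large, and few of these ratios can be large.

*The numbers $\rho_j$.* Define
$$v_j=T^j\cdots T^1v,\qquad u_j=T^{j+1}\cdots T^mu,$$
with $v_0=v$ and $u_m=u$. Probabilities and expectations below refer to the probability measure $uv\,d\nu/Z$. By (3),
$$\mathbb E\,[\psi(c_{j-1})\psi'(c_j)]=Z^{-1}\langle u_j\psi',\,T^j(v_{j-1}\psi)\rangle.\tag{4}$$
In particular, $c_j$ has density $w_j=u_jv_j/Z$ with respect to the uniform measure. Hence
$$\rho_j=u_j(c_j)/v_j(c_j)$$
is almost surely positive and finite. From (4) we obtain
$$\mathbb E\,\frac{v_j(c_j)}{v_{j-1}(c_{j-1})}\le\frac{\langle u_jv_j,T^j1\rangle}{Z}=1,\qquad
\mathbb E\,\frac{u_{j-1}(c_{j-1})}{u_j(c_j)}\le\frac{\langle1,T^j(u_{j-1}v_{j-1})\rangle}{Z}=1.$$
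The product of these two ratios is $\rho_{j-1}/\rho_j$. By the Cauchy–Schwarz inequality,
$$\mathbb E\sqrt{\rho_{j-1}/\rho_j}\le1.\tag{5}$$
Next,
$$\frac{\rho_m}{\rho_0}=\frac{(u(a)v(b))^2}{Z^2w_m(a)w_0(b)}\le\frac1{Z^2w_m(a)w_0(b)} .$$
Since $\mathbb E[1/w_j(c_j)]\le1$, another application of Cauchy–Schwarz gives
$$\mathbb E\sqrt{\rho_m/\rho_0}\le1/Z.\tag{6}$$

*Labels.* Put
$$R=\lceil10m/d\rceil,\qquad \Lambda=\lambda^{-2/R},\qquad \ell_j=\lfloor\log_\Lambda\rho_j\rfloor .$$
Then $10m\le dR\le11m$. The label $\ell_j$ is a function of $c_j$ alone.

For $r=(r_0,\dots,r_m)\in\mathbb Z^{m+1}$, let $e_j=r_j-r_{j-1}+2$ for $j=1,\dots,m$. Call $r$ *regular* if all $e_j\ge0$ and $\sum_je_j\le dR$.

By (5), (6), and Markov's inequality, outside an event of probability at most $(m+1)/\Lambda$ we have
$$\rho_j/\rho_{j-1}\ge\Lambda^{-2}\ \text{ for all }j,\qquad \rho_m/\rho_0\le\Lambda^2/Z^2 .$$
In this case $r=(\ell_0,\dots,\ell_m)$ is regular. Indeed, all $e_j\ge0$, and $Z\ge\lambda^{d/2}=\Lambda^{-dR/4}$ gives
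$$\sum_je_j=\ell_m-\ell_0+2m\le dR/2+3+2m\le dR.$$

Let $g_r(\sigma)$ be the integral of $uv$ with respect to $\mu_\sigma$ over the event that the label sequence equals $r$. Since $\mu_\sigma\le q^m\nu$,
$$0\le g-\sum_{r\text{ regular}}g_r\le(m+1)q^mZ/\Lambda.\tag{7}$$

*Dependence of $g_r$ on one coordinate.* Fix a regular $r$. The set $S(r)=\{j\mid e_j\ge R\}$ has at most $d$ elements. Let $\chi_j$ be the indicator of the set of points of $\Omega^m$ at which the $j$-th label equals $r_j$, and let $\pi_j(r_j)=\Pr[\ell_j=r_j]$.

By (3), $g_r(\sigma)=\langle U,T^j_{\sigma_j}V\rangle$, where
$$V=\chi_{j-1}T^{j-1}_{\sigma_{j-1}}\cdots\chi_1T^1_{\sigma_1}\chi_0v,\qquad
U=\chi_jT^{j+1}_{\sigma_{j+1}}\cdots\chi_{m-1}T^m_{\sigma_m}\chi_mu .$$
Neither function depends on $\sigma_j$. By (2),
$$0\le V\le q^{j-1}\chi_{j-1}v_{j-1},\qquad 0\le U\le q^{m-j}\chi_ju_j .$$
On the support of $\chi_j$ we have $u_j\le\Lambda^{r_j+1}v_j$. On the support of $\chi_{j-1}$ we have $v_{j-1}\le\Lambda^{-r_{j-1}}u_{j-1}$. Therefore
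$$\|\chi_ju_j\|_2^2\le\Lambda^{r_j+1}Z\,\pi_j(r_j),\qquad
\|\chi_{j-1}v_{j-1}\|_2^2\le\Lambda^{-r_{j-1}}Z\,\pi_{j-1}(r_{j-1}).$$

Suppose that $j\notin S(r)$. Then $r_j+1-r_{j-1}\le R-2$. Since $\lambda=\Lambda^{-R/2}$, it follows from (2) that a change of $\sigma_j$ changes $g_r$ by at most
$$\lambda\|U\|_2\|V\|_2\le\frac{q^mZ}{\Lambda}\sqrt{\pi_j(r_j)\,\pi_{j-1}(r_{j-1})}.\tag{8}$$

*Summation.* Obtain $J_r$ from $g_r$ by setting all coordinates outside $S(r)$ to a fixed element of $\Sigma$. This is a nonnegative function of at most $d$ coordinates. The error $\|g_r-J_r\|_\infty$ is at most the sum over $j$ of the right-hand sides of (8).

A sequence $r$ is determined by $r_0$ and $(e_1,\dots,e_m)$. For fixed $e$ and $j$, the sum of the square roots in (8) over $r_0\in\mathbb Z$ is at most 1, by Cauchy–Schwarz. The number of possible vectors $e$ is $\binom{dR+m}{m}\le2^{12m}$. Thus the series $J=\sum_{r\text{ regular}}J_r$ converges to an element of $\mathcal J_d$, and with (7) we obtain
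$$\|g-J\|_\infty\le\big(m2^{12m}+m+1\big)q^mZ/\Lambda\le(2^{14}q)^mZ/\Lambda .$$
Finally, $1/\Lambda=\lambda^{2/R}\le\lambda^{d/(6m)}$. ■

**THEOREM 5.** *Let $f:\Sigma^m\to[0,1]$ have distance at least $2\theta$ from $\mathcal J_d$ in the maximum norm, where $\theta$ is given by (1). Suppose that $M=f(\sigma)$ on the support of $\mu_\sigma$ for every $\sigma$. Then every factorization of $M$ has at least $2\lambda^{-d/3}$ terms.*

*Proof.* Consider a factorization with $N$ terms. Define $g_i$ and $Z_i$ for the $i$-th term as in Lemma 4. Each term is at most 1 on the support of $\nu$. Moreover, $\sum_ig_i=f$ and $\sum_iZ_i\le1$.

By Lemma 4, the sum of the $g_i$ with $Z_i\ge\lambda^{d/2}$ is within $\theta$ of $\mathcal J_d$. Every other $g_i$ is at most $q^m\lambda^{d/2}$. Hence $2\theta\le\theta+Nq^m\lambda^{d/2}$, and
$$N\ge2^{14m}\lambda^{d/(6m)-d/2}\ge2\lambda^{-d/3}.\qquad■$$

## 4. A function with a linear exponent.

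To apply Theorem 5 in low dimension, we need a nonnegative polynomial with few monomials whose nonnegativity cannot be verified a few variables at a time.

There is a constant $\alpha\in(0,1]$ such that, for every large even $k$, some cubic graph $(V,E)$ on $k$ vertices satisfies
$$|\partial U|\ge\alpha|U|\qquad\text{for all }U\subset V\text{ with }|U|\le k/2.\tag{9}$$
Here $\partial U$ is the set of edges leaving $U$; see Bollobás [4]. Given a large $n$, let $k$ be the largest even integer with $715k\le n$, and fix such a graph. Put $m=|E|=3k/2$, and denote the edges at a vertex $v$ by $v1,v2,v3$.

A point $a\in\Omega^E$ assigns a unit vector to each edge. For each vertex $v$, list the $\binom{13}{4}=715$ monomials of degree at most four in the nine coordinates of $a_{v1},a_{v2},a_{v3}$. Let $\phi(a)\in\mathbb R^n$ consist of these $715k$ monomials divided by $n$, padded with zeros. Define
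$$F_n(x)=\max_{a\in\Omega^E}x^T\phi(a).$$

This function is convex, positively homogeneous, and semialgebraic. It is 1-Lipschitz in the maximum norm, since $\|\phi(a)\|_1\le1$. For fixed $n$, the statement $F_n(x)\le r$ is a sentence over the reals with a fixed number of variables and fixed degrees. It can be decided in time polynomial in the sizes of $x$ and $r$ [20]. Bisection on $r$ therefore gives a polynomial-time approximation oracle.

**THEOREM 6.** *There are absolute constants $c,C>0$ such that the following holds for all sufficiently large $n$. Let $\varepsilon=\kappa\delta\le2^{-Cn}$, and let $\tilde F$ be $F_n$ or any convex function within $\delta/2$ of $F_n$ on $Q$. Then every $(\delta,\kappa)$-model of $\tilde F$ at $\mathbf 0$ has size at least $(1/\varepsilon)^{cn}$.*

*Proof.* *A nonnegative polynomial.* Choose signs $s_v=\pm1$ with $\prod_vs_v=-1$. For $t\in\mathbb R^E$, define
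$$p(t)=\sum_{v\in V}(t_{v1}-s_vt_{v2}t_{v3})^2+\sum_{e\in E}(t_e^2-1)^2-\tfrac12 .$$
For $\sigma\in\{-1,1\}^E$, put $\xi_v(\sigma)=s_v\sigma_{v1}\sigma_{v2}\sigma_{v3}$. Every edge has two ends, so $\prod_v\xi_v(\sigma)=-1$.

Given $t$, choose $\sigma$ with $t_e=\sigma_e|t_e|$ and a vertex $v$ with $\xi_v(\sigma)=-1$. Then $|t_{v1}-s_vt_{v2}t_{v3}|\ge|t_{v1}|$, and so
$$p(t)\ge t_{v1}^2+(t_{v1}^2-1)^2-\tfrac12\ge\tfrac14 .$$
Thus $p$ is nonnegative on $\mathbb R^E$. On sign vectors, $p=\sum_v(2-2\xi_v)-\frac12$.

*Distance from $\mathcal J_d$.* Let $\Sigma=\{-1,1\}$ and $d=\lfloor\alpha k/4\rfloor$. For large $k$ we have $d\ge\alpha k/8$ and $1\le d\le m$. Following Grigoriev [16], put
$$D(\sigma)=\sum_{U\subset V,\ |U|\le k/4}\ \prod_{v\in U}\xi_v(\sigma).$$
The term of $U$ equals $\pm\prod_{e\in\partial U}\sigma_e$.

Let $S$ be a set of at most $d$ edges. Averaging $D$ over the coordinates outside $S$ leaves the terms with $\partial U\subset S$. The corresponding sets $U$ form a group under symmetric difference. Indeed, a symmetric difference of two of them has at most $k/2$ elements and its boundary lies in $S$, so by (9) it has at most $d/\alpha\le k/4$ elements.

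For fixed $\sigma$, the map $U\mapsto\prod_{v\in U}\xi_v(\sigma)$ is a character of this group, so its sum is nonnegative. Consequently, for uniformly distributed $\sigma$,
$$\mathbb E[DJ]\ge0\qquad\text{for all }J\in\mathcal J_d .$$
By (9), the only set with at most $k/2$ elements and empty boundary is the empty set. This gives $\mathbb E[D]=1$ and $\mathbb E[D\xi_v]=1$, whence $\mathbb E[Dp]=-1/2$.

The function $f=(p+\frac14)/(4k)$ maps $\Sigma^E$ into $[0,1]$, and $\mathbb E[Df]=-1/(16k)$. Since $|D|\le2^k$,
$$\|f-J\|_\infty\ge\frac{2^{-k}}{16k}\qquad\text{for all }J\in\mathcal J_d.\tag{10}$$

*The factorization.* Put $\tau=(800n\varepsilon)^{1/4}$, which is below $1/16$ if $C$ is large. For $a,b\in\Omega^E$, let $t_e=a_e^Tb_e$. Then
$$\tau^4p(t/\tau)=\sum_v(\tau t_{v1}-s_vt_{v2}t_{v3})^2+\sum_e(t_e^2-\tau^2)^2-\tau^4/2 .$$
Assign each edge term to one end of its edge, and the constant to any vertex. The terms assigned to $v$ form a polynomial of degree at most four in $a_{v1},a_{v2},a_{v3}$. The absolute values of its coefficients sum to at most $(\sqrt3+3)^2+3\cdot4^2+1<100$.

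Hence there is a polynomial map $y:\Omega^E\to Q$ with
$$y(b)^T\phi(a)=-\frac{\tau^4p(t/\tau)}{100n}\le0\qquad\text{for all }a,b .$$
In particular, $F_n(y(b))\le0$. By Lemma 2, a model of size $N$ gives a factorization, with at most $N+1$ terms, of
$$2\varepsilon+\frac{\tau^4p(t/\tau)}{100n}=\frac{\tau^4}{100n}\Big(p(t/\tau)+\frac14\Big).$$
After multiplication by a positive constant, this function equals $f(\sigma)$ on the support of $\mu_\sigma$.

Here $\lambda=4(800n\varepsilon)^{1/8}$ and $d/(6m)\ge\alpha/72$. For a sufficiently large absolute constant $C$, the assumption $\varepsilon\le2^{-Cn}$ implies
$$\lambda\le\varepsilon^{1/9},\qquad 2\theta\le2^{15m+1}\varepsilon^{\alpha/648}\le\frac{2^{-k}}{16k}.$$
By (10), Theorem 5 applies and gives $N+1\ge2\lambda^{-d/3}$. Hence $N\ge\lambda^{-d/3}\ge\varepsilon^{-d/27}$. It remains to note that $d\ge\alpha k/8$ and $k\ge n/1430$. ■

Together with Lemma 1, this determines the smallest size of a $(\delta,2)$-model of $F_n$ at the origin. It is $(1/\delta)^{\Theta(n)}$ whenever $2\delta\le2^{-Cn}$.

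## 5. The largest eigenvalue of a sparse matrix.

To obtain an oracle that is polynomial also in $n$, we replace the quartic $p$ by a positive definite quadratic form. The form will represent, up to a small error, the square of a linear function whose value cannot be recovered from few variables.

Let $k\ge2$ be a power of two, and let $\omega=\exp(\pi i/k)$. Given the coefficients of a real polynomial $\psi$ of degree less than $k$, the fast Fourier transform of length $2k$ computes the values $\psi(\omega^l)$, $0\le l<2k$. It has $\log_2k+2$ layers of $2k$ complex numbers, counting the input layer.

Let $W(\psi)\in\mathbb R^m$ list the real and imaginary parts of all these numbers, so that $m=4k(\log_2k+2)$. The range of the linear map $W$ is the kernel of a real matrix $B$. The rows of $B$ express the steps of the transform and the vanishing of the unused input coordinates. Each row and each column of $B$ has $O(1)$ nonzero entries.

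Call a pair of indices in $\{1,\dots,m\}$ *linked* if they are equal, occur in a common row of $B$, or are the real and imaginary parts of the same output. Every index is linked to $O(1)$ indices.

**LEMMA 7.** *There are a finite set $\Sigma\subset[-1,1]$ and a positive definite matrix $H$ of order $m$, with entries in $[-1,1]$ and supported on linked pairs, such that the restriction of $p(t)=t^THt$ to $\Sigma^m$ does not belong to $\mathcal J_{k-1}$.*

*Proof.* Below, $S$ ranges over the sets of $k-1$ indices. The coordinates of $W$ in $S$ span a proper subspace of the linear functionals on polynomials of degree less than $k$. Evaluations at $k$ distinct points are linearly independent, so this subspace contains at most $k-1$ point evaluations.

Choose a real number $z$ whose evaluation lies in none of these finitely many subspaces. Then for each $S$ there is a polynomial $\psi_S$ with $\psi_S(z)=1$ such that $W(\psi_S)$ vanishes on $S$. Put
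$$t^*=W(1),\qquad t^S=W(1-\psi_S).$$
The vectors $t^*$ and $t^S$ agree on $S$.

Since $\psi^2$ has degree less than $2k$, interpolation gives complex numbers $\gamma_l$, independent of $\psi$, with
$$\psi(z)^2=\sum_{l=0}^{2k-1}\operatorname{Re}\big(\gamma_l\,\psi(\omega^l)^2\big).$$
The right-hand side equals $W(\psi)^TH_0W(\psi)$ for a real symmetric matrix $H_0$ supported on linked pairs. The form of $H_0$ is therefore nonnegative on $\ker B$. It equals 1 at $t^*$ and 0 at every $t^S$.

Choose $\eta>0$ with $\eta\sum_S\|t^S\|_2^2<1$. The form of $H_0+\eta I$ is positive definite on $\ker B$. By Finsler's lemma,
$$H=H_0+\eta I+KB^TB$$
is positive definite for sufficiently large $K$. Its form $p$ satisfies
$$p(t^*)\ge1>\sum_Sp(t^S).$$

Rescale $H$, and rescale all the vectors by a common factor, so that all entries lie in $[-1,1]$. This preserves the inequality $p(t^*)>\sum_Sp(t^S)$. Let $\Sigma$ be the set of coordinates of the rescaled vectors.

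Suppose that $p=\sum_Sp_S$ on $\Sigma^m$, where $p_S\ge0$ depends only on the coordinates in $S$. Then
$$p(t^*)=\sum_Sp_S(t^*)=\sum_Sp_S(t^S)\le\sum_Sp(t^S),$$
a contradiction. ■

Let $X(x)$ be the symmetric matrix of order $3m$, divided into $3\times3$ blocks, whose block $(j,j')$ is zero unless $j$ and $j'$ are linked. The remaining entries on and above the diagonal are independent variables $x_1,\dots,x_n$. Thus $n=\Theta(k\log k)$, and each row contains $O(1)$ variables. Define
$$G_k(x)=\lambda_{\max}(X(x)).$$
This convex function is $O(1)$-Lipschitz in the maximum norm. Bisection with an exact test for positive semidefiniteness evaluates it within $\beta$ in time polynomial in $n$ and the sizes of $x$ and $\beta$.

**THEOREM 8.** *For every power of two $k\ge2$ there is $\varepsilon_k>0$ with the following property. Let $\varepsilon=\kappa\delta\le\varepsilon_k$, and let $\tilde F$ be $G_k$ or any convex function within $\delta/2$ of $G_k$ on $Q$. Then every $(\delta,\kappa)$-model of $\tilde F$ at $\mathbf 0$ has size at least*
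$$(1/\varepsilon)^{(k-1)/13}=(1/\varepsilon)^{\Omega(n/\log n)}.$$

*Proof.* Regard $a\in\Omega^m$ as a vector in $\mathbb R^{3m}$ of squared length $m$. Define $\phi(a)$ by
$$x^T\phi(a)=a^TX(x)a/m .$$
Then $x^T\phi(a)\le G_k(x)$.

Take $H$, $p$, and $\Sigma$ from Lemma 7. Let $y(b)\in Q$ be the vector for which $X(y(b))$ has blocks $-H_{jj'}b_jb_{j'}^T$. For every $a\in\mathbb R^{3m}$,
$$a^TX(y(b))a=-p(t),\qquad t_j=a_j^Tb_j .$$
Hence $X(y(b))$ is negative semidefinite, and $G_k(y(b))\le0$.

Put $d=k-1$. Since $\mathcal J_d$ is closed, there is $\zeta>0$ such that $p+\zeta\notin\mathcal J_d$. Let $f$ be $p+\zeta$ divided by its maximum on $\Sigma^m$. This function has positive distance from $\mathcal J_d$, and it does not depend on $\varepsilon$.

Put $\tau=(2m\varepsilon/\zeta)^{1/2}$. By Lemma 2, a model of size $N$ gives a factorization, with at most $N+1$ terms, of
$$2\varepsilon+p(t)/m=\frac{\tau^2}{m}\big(p(t/\tau)+\zeta\big).$$
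On the support of $\mu_\sigma$, this is a fixed positive multiple of $f(\sigma)$.

For fixed $k$ and $\varepsilon\to0$, we have $\lambda=O(\varepsilon^{1/4})$ and $\theta\to0$. So for all sufficiently small $\varepsilon$, Theorem 5 applies and gives $N\ge\lambda^{-d/3}\ge\varepsilon^{-d/13}$. ■

## 6. Conclusions.

The small models of [7] do not extend to all efficiently computable convex functions. Already for a fixed, sufficiently large number of variables, their size can be exponential in the binary size of the accuracy. The worst-case exponent of $1/\varepsilon$ is $\Theta(n)$, the same order as for a plain grid. An exact description of the epigraph by one sparse linear matrix inequality does not prevent the exponent from being $\Omega(n/\log n)$.

The proof of Lemma 2 uses the model only through the inequalities $F\le h\le F+2\varepsilon$. The bounds therefore also apply to polyhedral approximations of these two functions on the whole cube, apart from the $2n$ inequalities that describe the cube.

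We do not know whether the factor $\log n$ in Theorem 8 can be removed. It would suffice to prove Lemma 7 with $O(k)$ linked pairs. It would also be interesting to extend Theorem 6 to accuracies that are only polynomially small in $n$.
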